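# Repairing Databases Under Differential Privacy: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Inconsistent data is usually repaired before it is analyzed. Under Differential Privacy (DP) this is hazardous, since one inserted fact can change which other facts survive the repair. We determine when the hazard can be avoided. A *cleaner* outputs a consistent database and leaves consistent databases unchanged. It has *price* $L$ if running it before any $\varepsilon$-DP analysis gives an $L\varepsilon$-DP analysis. We prove a dichotomy for all finite sets of functional dependencies and forbidden conjunctive queries, self-joins included. If the normalized queries contain no *triad*, a polynomial-time cleaner has constant price. Otherwise every cleaner, regardless of running time, has price $\exp(\Omega(\log^{1/6} n))$ on databases of size $n$. The upper bound comes from a size-independent stability inequality for electrical networks. The lower bound shows that no algorithm removes the triangles of a graph with polylogarithmic sensitivity while leaving triangle-free graphs intact. Finally, a cleaner that spends its own privacy budget can enforce any fixed set of denial constraints with polylogarithmic overhead.

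**Keywords:** Differential privacy, Data repair, Integrity constraints, Sensitivity

## 1 Introduction

Differential Privacy [7] lets an analyst query a sensitive database without learning much about any one record. It also prevents the analyst from inspecting the data and fixing its errors. Mohapatra, Gilad, He, and Kimelfeld [17] showed how to privately measure how far a database is from satisfying constraints on pairs of tuples. In particular, they estimate the size $\mathcal I_{\mathsf R}$ of an optimal repair. Their open directions include producing the repair itself, applying their measures to data cleaning, and handling constraints that span several tuples and relations.

Consider a data buyer who has learned that a database is slightly inconsistent. The buyer would like the owner to repair it once, keep the result hidden, and run all later DP analyses on the repaired copy. *We ask for which constraints this can be done at a bounded cost in privacy.*

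An optimal repair is unsuitable even if it can be computed. When two equally large groups of facts contradict each other, one new fact decides which group is deleted. An alternative is a general extension theorem [5], which extends a mechanism from consistent databases to all databases. However, it is not efficient, it treats each mechanism separately, and it yields no repaired database.

We instead look for approximate repairs that change slowly with the data. For constraints on two facts, the greedy algorithm of [17] already has this property. Beyond two facts, the answer depends on the shape of the constraints (Table 1). The deciding structure is the *triad*, which Freire et al. [10] introduced to characterize the NP-hardness of optimal repairs for self-join-free queries.

| Constraints | Privacy overhead of cleaning | Reference |
|---|---|---|
| Denial constraints on two facts | $1$ | implicit in [17] |
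| FDs and join constraints, no triad | $O(1)$, in polynomial time | Theorem 1(a) |
| FDs and join constraints, with a triad | $\exp(\Omega(\log^{1/6}n))$, unconditionally | Theorem 1(b) |
| Any denial constraints, cleaner has its own budget | polylogarithmic, in polynomial time | Theorem 2 |

*Table 1: The cost of repairing a private database with $n$ facts.*

We make three contributions. First, we give a constant-price cleaner for every triad-free constraint set. It also extends any pure DP mechanism from consistent databases to all databases. Second, we prove that every triad forces a superpolylogarithmic price, which completes the classification. Third, we bypass this obstacle for arbitrary denial constraints by letting the cleaner spend privacy budget. Full proofs that are not in the body appear in Appendix A.

## 2 Preliminaries

### 2.1 Databases and Constraints

A database $D$ is a finite set of facts over a fixed schema. A *denial constraint* (DC) forbids a conjunction of relational atoms and comparisons. It is *pairwise* if it has at most two atoms. Functional dependencies (FDs) are pairwise DCs. Tuple identifiers, as in [17], can be modeled by a key attribute.

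A *join constraint* is a DC without comparisons. We identify it with the Boolean conjunctive query $Q$ that it forbids, and write $|Q|\ge1$ for its number of atoms. Constants and repeated relation symbols are allowed. A *match* of $Q$ in $D$ is an assignment $\mu$ with $\mu(B)\in D$ for every atom $B$ of $Q$.

The constraint set $\Sigma$ is finite and fixed. A database is *consistent* if it satisfies $\Sigma$. Subsets of consistent databases are consistent. The measure $\mathcal I_{\mathsf R}(D)$ is the least number of deletions that make $D$ consistent.

### 2.2 Triads

Let $\Sigma$ consist of FDs and join constraints. It is in *normal form* if:

1. every query, read as a database, satisfies the FDs;
2. every query is a core, that is, all its endomorphisms are automorphisms; and
3. no query has a homomorphism into another.

Every such $\Sigma$ has an equivalent normal form, by standard steps [1]. Chase each query with the FDs, and drop it if the chase fails. Take cores. Then drop, one at a time, each query into which another one maps.

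The *closure* $[A]$ of an atom $A$ of $Q$ is the least set of variables that contains those of $A$ and obeys the following rule. For every atom $B$ of $Q$ and FD $X\to Y$ on its relation, if the set contains the variables in the $X$-positions of $B$, it contains those in the $Y$-positions. Induction on this rule gives:

> **(F)** In a database satisfying the FDs, two matches that send $A$ to the same fact agree on $[A]$.

An atom $A$ is *minimal* if no atom $B$ has $[B]\subsetneq[A]$. The graph $\Gamma_Q$ joins two variables whenever they lie in a common closure.

**Definition 1 (Triad, after [10]).** Minimal atoms $A_1,A_2,A_3$ form a *triad* if, for each $j$, some connected component of $\Gamma_Q-[A_j]$ meets the closures of both other atoms.

**Example 1.** The conflict-of-interest pattern $\mathrm{Reviews}(r,p)\wedge\mathrm{Wrote}(a,p)\wedge\mathrm{Advised}(r,a)$ is a triad. Now add the FD that each author has one advisor. Then $[\mathrm{Wrote}(a,p)]=\{a,p,r\}$, so this atom is no longer minimal and the triad disappears. The chain $\mathrm{Pays}(x_0,x_1)\wedge\dots\wedge\mathrm{Pays}(x_{k-1},x_k)$ has $k$ minimal atoms and no triad.

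### 2.3 Differential Privacy

Two databases are *neighbors* if they differ in one fact. Random variables $Z,Z'$ are *$(\varepsilon,\delta)$-close* if $\Pr[Z\in O]\le e^\varepsilon\Pr[Z'\in O]+\delta$ for every event $O$, and symmetrically. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighbors are $(\varepsilon,\delta)$-close. It is $\varepsilon$-DP if $\delta=0$.

**Proposition 1 (Gaussian composition [6]).** Suppose that two adaptive processes each release $T$ vectors with independent $N(0,s^2I)$ noise. Suppose that, given equal histories, their unperturbed vectors are at squared Euclidean distance at most $d$. Then their transcripts are $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-close for every $\delta\in(0,1)$, where $\kappa=Td/(2s^2)$.

## 3 Repairs under DP

**Problem setup.** A *cleaner* for $\Sigma$ is a randomized map $\mathcal C$ whose output is always consistent, and which has $\mathcal C(D)=D$ for every consistent $D$. It may delete, insert, or update facts.

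**Definition 2 (Price).** A cleaner has *price at most $L$ at size $n$* if the following holds. For every $\varepsilon\in(0,1]$ and every $\varepsilon$-DP mechanism $\mathcal M$, the composition $\mathcal M\circ\mathcal C$ is $L\varepsilon$-DP on databases with at most $n$ facts.

Since $\varepsilon$ may be arbitrarily small, such a cleaner spends no budget of its own. Our main result is the following.

**Theorem 1 (Dichotomy).** *Let $\Sigma$ be a set of FDs and join constraints in normal form.*

*(a) If no query has a triad, then some polynomial-time cleaner, which only deletes facts, has price at most $2+10\sum_{Q}|Q|^4$ at every size. This remains true if arbitrary pairwise DCs are added to $\Sigma$, and if $\mathcal M$ is only required to be $\varepsilon$-DP on consistent databases.*

*(b) If some query has a triad, then for all large $n$ every cleaner has price at least $\exp(c\log^{1/6}n)$ at size $n$. Here $c>0$ is an absolute constant.*

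For one self-join-free query without FDs, this is also the boundary between polynomial time and NP-hardness for computing $\mathcal I_{\mathsf R}$ [10]. With self-joins the two boundaries differ. The query $V(x)\wedge E(x,y)\wedge V(y)$ expresses vertex cover, yet has constant price.

**Sensitivity analysis.** The price is governed by the probabilities with which individual facts survive. Let $\pi(D)_f=\Pr[f\in\mathcal C(D)]$. The *marginal sensitivity* of $\mathcal C$ is the largest value of $\|\pi(D)-\pi(D')\|_1$ over neighbors within the size bound.

**Proposition 2.**

1. *A cleaner of price at most $L$ has marginal sensitivity at most $L$, and satisfies $\mathbb E|D\triangle\mathcal C(D)|\le(L+1)\,\mathcal I_{\mathsf R}(D)$.*
2. *Let $p(D)$ be a vector of probabilities supported on a consistent subset of $D$, and equal to the indicator of $D$ when $D$ is consistent. Suppose that $\|p(D)-p(D')\|_1\le L$ for neighbors. Then keeping each fact $f$ independently with probability $p(D)_f$ is a cleaner of price at most $2L$. This holds even for mechanisms that are private only on consistent databases.*

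The proof is in Appendix A.1. Part 2 follows the product-filter idea of FriendlyCore [18]. We prove Theorem 1(b) for marginal sensitivity. Hence it also applies to stable transformations [16] and to sensitivity in earth mover's distance [8], since both bound marginal sensitivity from above.

**Pairwise constraints.** The next lemma restates the induction behind Proposition 3 of [17] in terms of the surviving facts. It is also related to Bandelt's description of the retracts of hypercubes [3]. We use it as a tool and do not claim it as new.

**Lemma 1.** *Pairwise DCs have a deterministic polynomial-time cleaner $\mathsf{Pair}$ that only deletes facts and maps neighbors to equal or neighboring databases.*

*Proof.* Discard the facts that violate a constraint alone. Scan the conflicting pairs in a data-independent order, and delete both facts of a pair if both are still present. One step maps $S$ and $S\cup\{u\}$ to sets that again differ only in $u$, unless the pair is $\{u,w\}$ with $w\in S$. In that case the results are $S$ and $S\setminus\{w\}$. ∎

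## 4 Electrical Flows for Triad-Free Constraints

This section proves Theorem 1(a). We represent violations as paths in a layered graph and cut these paths stably.

### 4.1 From Matches to Routes

A *layered graph* has vertex layers $1,\dots,k$, with arcs only from each layer to the next. A *route* is a path from layer $1$ to layer $k$.

For a query $Q$, choose minimal atoms $A_1,\dots,A_k$, one for each distinct minimal closure, and put $k_Q=k$. The layered graph $G_Q(D)$ is the union, over all matches $\mu$ in $D$, of the paths
$$(1,\mu(A_1))\to\dots\to(k,\mu(A_k)).$$

**Lemma 2.** *If $Q$ has no triad, then $A_1,\dots,A_k$ can be ordered so that, for every $D$ satisfying the FDs, every route of $G_Q(D)$ is the path of some match.*

This is a variant of the linearization in [10]. Appendix A.2 proves the form that we need.

### 4.2 A Stable Fractional Cut

For a layered graph $G$, let $x(G)$ be the unique solution of
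$$\text{minimize }\sum_v x_v^2\quad\text{subject to}\quad\sum_{v\in P}x_v\ge1\ \text{ for every route }P.\tag{1}$$
Clipping to $[0,1]$ preserves feasibility, so all coordinates of $x(G)$ lie in $[0,1]$. The solution depends only on the set of routes and vanishes outside them.

Deleting a vertex can perturb a great many coordinates of $x(G)$. The key fact is that their cubes move very little in total.

**Lemma 3.** *For every layered graph $G$ and vertex $u$,*
$$\sum_{v\ne u}\bigl|x_v(G)^3-x_v(G-u)^3\bigr|\le\tfrac32 .$$

*Proof sketch.* The coordinates of $x(G)$ are voltage drops in an electrical network, and a perturbation spreads through it like a random walk. The voltage along this walk is a martingale in $[0,1]$. Its quadratic variation is therefore bounded, whatever the size of the network. That quadratic variation controls the change in the cubes. The full proof is in Appendix A.3.

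> **Algorithm 1: Cleaner for triad-free constraints**
>
> 1. Compute $D_0=\mathsf{Pair}(D)$ for the FDs and any additional pairwise DCs.
> 2. For each query $Q$, compute $x^Q=x(G_Q(D_0))$, with value $0$ on absent vertices.
> 3. Keep each $f\in D_0$ independently with probability $p(D)_f=\max\bigl\{0,\ 1-\sum_Q\sum_i(k_Q\,x^Q_{(i,f)})^3\bigr\}$.

For fixed $\Sigma$, program (1) is a convex quadratic program of polynomial size, so it can be solved exactly in polynomial time [12].

**Privacy analysis.**

*Proof of Theorem 1(a).* The path of any match of $Q$ in $D_0$ has a vertex $(i,f)$ of value at least $1/k_Q$, and then $p(D)_f=0$. So the support of $p(D)$ is consistent. If $D$ is consistent, then $p(D)$ is its indicator.

By Lemma 1, it remains to compare databases $D_0$ and $D_0\cup\{f\}$ that both satisfy the FDs. Every new match of $Q$ sends some atom $B$ to $f$. For each $B$, fix $i$ with $[A_i]\subseteq[B]$. By (F), all matches that send $B$ to $f$ pass through the same vertex of layer $i$. By Lemma 2, the two layered graphs therefore have the same routes after at most $|Q|$ vertices are deleted from each.

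By Lemma 3, one deletion changes the vector of cubes by at most $5/2$ in $\ell_1$, counting the deleted coordinate. Hence
$$\|p(D)-p(D')\|_1\le1+\sum_Q5|Q|\,k_Q^3 .$$
Since $k_Q\le|Q|$, Proposition 2(2) completes the proof. ∎

**Utility analysis.** By Proposition 2(1), Algorithm 1 deletes $O(\mathcal I_{\mathsf R}(D))$ facts in expectation. There is no additive error.

## 5 A Lower Bound for Triads

### 5.1 Reduction from Triangles

Let $T_q$ be the complete tripartite graph on three copies of $\mathbb Z_q$.

**Definition 3.** A *$K$-stable triangle cover* on $T_q$ assigns nonnegative edge weights $y(E)$ to every edge set $E$ of $T_q$, so that:

1. every triangle of $E$ has weight at least $1$;
2. $y(E)=0$ if $E$ is triangle-free; and
3. $\|y(E)-y(E')\|_1\le K|E\triangle E'|$.

**Lemma 4.** *Let $\Sigma$ be in normal form, and let $Q\in\Sigma$ have a triad. A cleaner with marginal sensitivity at most $L$ at size $|Q|q^3$ yields an $(L+1)$-stable triangle cover on $T_q$.*

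The proof, in Appendix A.4, adapts the NP-hardness encoding of [10]. It uses the normal form to deal with self-joins and with the other constraints.

### 5.2 Triangles Have No Stable Cover

**Proposition 3.** *There is $c>0$ such that, for all large $q$, every $K$-stable triangle cover on $T_q$ has $K\ge\exp(c\log^{1/6}q)$.*

Theorem 1(b) follows from Proposition 2(1), Lemma 4, and Proposition 3, with $q=\lfloor(n/|Q|)^{1/3}\rfloor$.

*Proof sketch.* We encode real inequalities $z_u+z_v+z_w<0$ as triangle-freeness. We draw $z$ from a Gaussian distribution under which it is very nearly feasible, so a stable cover almost never charges a typical variable. We then plant a violation at a random inequality, which forces one of its three variables to be charged.

Conditioned on any one of these variables, the planted distribution is comparable to a deterministic shift of the original one. The inequalities are built from the Walsh–Hadamard transform so that this shift changes every coordinate of $z$ by an exponentially small amount. A stable cover barely reacts to such a shift. The full proof is in Appendix A.5.

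## 6 Budgeted Cleaning for General DCs

The lower bound concerns cleaners that spend no budget. A small budget changes the picture, even when comparisons are allowed.

**Theorem 2.** *Let $\Sigma$ be a set of DCs with at most $k$ atoms each. Let $n\ge2$, $\varepsilon_0\in(0,1]$, and $\delta\in(0,1/2]$. There are $L=(\log(n/\delta)/\varepsilon_0)^{O_k(1)}$ and a polynomial-time cleaner $\mathcal C$ for databases with at most $n$ facts such that:*

1. *$\mathcal C$ only deletes facts, and always deletes at most $L\cdot\mathcal I_{\mathsf R}(D)$ of them;*
2. *if $\mathcal M$ is $\varepsilon$-DP on consistent databases and $\varepsilon\le1/L$, then $\mathcal M\circ\mathcal C$ is $(\varepsilon_0+L\varepsilon,\delta)$-DP.*

The cleaner repeatedly replaces a large family of violations by a set that they all contain, and makes these decisions with Gaussian noise. Its parameters are a power of two $W\ge2$ and a noise scale $s$. We write $W^*=W^{2^k}$ and, as usual, assume exact Gaussian sampling.

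> **Algorithm 2: Budgeted cleaner**
>
> 1. For $1\le j\le k$, let $E_j$ be the family of minimal inconsistent subsets of $D$ of size $j$.
> 2. For $j=k,\dots,2$, let $\Delta$ be the least power of two with $\Delta\ge n^kW^*$. While $\Delta\ge W^{2^{j-1}-1}$, perform a *round*:
>    - Put $\Delta_i=\Delta/W^{2^{i-1}-1}$. Let $d(S)$ count the members of $E_j$ that contain $S$.
>    - For each $S\subseteq D$ with $1\le|S|<j$, draw $\zeta\sim N(0,s^2)$ and clip it to $[-\frac18,\frac18]$. *Mark* $S$ if $d(S)/\Delta_{|S|}+\zeta>\frac38$.
>    - Remove from $E_j$ every member containing a marked set, and add each marked $S$ to $E_{|S|}$. Halve $\Delta$.
> 3. Delete every fact that occurs in a member of $E_1\cup\dots\cup E_k$.

**Privacy and utility analysis.** The thresholds satisfy $\Delta_1\Delta_{i+1}/\Delta_i^2=1/W$. This makes the effect of one fact on the normalized counts of all sets avoiding it small in Euclidean norm, so the noise hides it. At the end, each fact belongs to few remaining sets and so affects few deletions. Appendix A.6 gives the proof.

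## 7 Related Work

*Differential privacy.* Stable transformations go back to McSherry [16]. Blocki et al. [4] used smooth projections to extend queries from restricted classes of databases, and Borgs et al. [5] gave a general but inefficient extension of pure DP mechanisms. Hu et al. [11] bound the privacy cost of specific preprocessing steps. FriendlyCore [18] filters data by a pairwise predicate.

Aden-Ali et al. [2] project graphs onto bounded-degree graphs while spending a separate budget. Theorem 2 uses the same kind of guarantee, and their device of fixing the noise associated with the differing element. Their projection enforces a degree bound by deleting edges, whereas Algorithm 2 enforces arbitrary DCs.

*Data repair.* Mohapatra et al. [17] privately estimate inconsistency measures for pairwise DCs. Triads, their treatment under FDs, the reduction to flows, and the encoding of triangles in a triad are due to Freire et al. [10], who study exact optimization. Their results do not address stability. Minimum cuts are unstable, and NP-hardness says nothing about computationally unbounded cleaners.

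*Stable algorithms.* Kumabe and Yoshida [14] study Lipschitz algorithms for covering problems and obtain a constant bound for vertex cover in graphs. Liu et al. [15] stabilize cuts by quadratic regularization. Their bound for the vertex side of an $s$–$t$ cut depends on the size and spectrum of the graph, whereas Lemma 3 concerns the deleted elements and depends on neither.

Sensitivity lower bounds for covering problems have been derived from PCPs and Label Cover [8, 9]. Proposition 3 is of a different kind. Triangle removal has a trivial 3-approximation, and the only accuracy we require is that triangle-free inputs are left alone.

## 8 Future Work

The exact price of a triad remains open. An upper bound of $O(\sqrt n)$ holds for all DCs. To see this, take the least-norm fractional cover $x$ of the violations and delete each fact $f$ with probability $\min\{1,kx_f\}$. Removing a fact $u$ amounts to projecting the unit vector at $u$, instead of the origin, onto the cover polyhedron. So the other coordinates move by at most $1$ in Euclidean norm, and Proposition 2(2) applies.

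Our lower bound is asymptotic, and its constants are too small to constrain practical instances. Other open directions are a classification in the presence of order comparisons or foreign keys, and a better dependence on $k$ in Theorem 2.

## 9 Conclusions

For FDs and join constraints, a private database can be repaired at a constant price in privacy exactly when the normalized constraints contain no triad. In that case a quadratic program followed by independent rounding suffices. Otherwise even a polylogarithmic price is impossible, and polylogarithmic overhead is recovered by giving the cleaner its own budget.

## A Theorems and Proofs

### A.1 Proof for Proposition 2

**Part 1.** Fix neighbors $D,D'$, a finite set $F$ of facts, and signs $s_f\in\{\pm1\}$. Put $g(S)=\sum_{f\in S\cap F}s_f$. Let $\mathcal M(S)$ output $1$ with probability $\frac12e^{\varepsilon(g(S)-|F|)}$, and $0$ otherwise. On neighbors, these probabilities are within a factor $e^\varepsilon$. They are at most $\frac12$, so their complements are also within that factor. Thus $\mathcal M$ is $\varepsilon$-DP, and
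$$\mathbb E\,e^{\varepsilon g(\mathcal C(D))}\le e^{L\varepsilon}\,\mathbb E\,e^{\varepsilon g(\mathcal C(D'))}.$$
Letting $\varepsilon\to0$ gives $\sum_{f\in F}s_f(\pi(D)_f-\pi(D')_f)\le L$. As $F$ and the signs are arbitrary, the marginal sensitivity is at most $L$.

Let $D^*$ be a largest consistent subset of $D$. Since $\pi(D^*)$ is the indicator of $D^*$,
$$\mathbb E|\mathcal C(D)\triangle D^*|=\|\pi(D)-\pi(D^*)\|_1\le L\,\mathcal I_{\mathsf R}(D).$$
The triangle inequality gives the second claim.

**Part 2.** Fix an output event. Let $P(p)$ be its probability when $\mathcal M$ runs on the independent rounding of $p$. Move from $p(D)$ down to $\min(p(D),p(D'))$ and then up to $p(D')$, one coordinate at a time. On each leg, all sets involved lie in one consistent set.

The function $P$ is affine in the moving coordinate $p_f$, and its values at $p_f=0$ and $p_f=1$ are within a factor $e^\varepsilon$. Hence $|\partial P/\partial p_f|\le(e^\varepsilon-1)P\le2\varepsilon P$. The path has length at most $L$, so $P$ changes by a factor of at most $e^{2L\varepsilon}$. ∎

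### A.2 Proof for Lemma 2

We use Tucker's theorem [19]: one side of a bipartite graph can be ordered so that every neighborhood in it is an interval if and only if that side contains no asteroidal triple. An *asteroidal triple* consists of three vertices, each two of which are joined by a path that avoids the neighbors of the third.

Take $A_1,\dots,A_k$ as one side, and the connected vertex sets of $\Gamma_Q$ as the other. Join $X$ to $A_i$ if $X$ meets $[A_i]$. Consider a path between two atoms that avoids the neighbors of a third atom $A$. Consecutive sets on this path meet a common closure, which is a clique of $\Gamma_Q$. So their union is connected, avoids $[A]$, and meets the closures of both ends. An asteroidal triple would thus be a triad.

Tucker's theorem therefore gives an order in which no component of $\Gamma_Q-[A_i]$ meets both $[A_h]$ and $[A_l]$ with $h<i<l$.

Let $\mu,\mu'$ be matches with $\mu(A_i)=\mu'(A_i)$. By (F), they agree on $[A_i]$. Define $\mu''$ to equal $\mu$ on the components of $\Gamma_Q-[A_i]$ that meet some $[A_h]$ with $h<i$, and to equal $\mu'$ elsewhere. The variables of any atom lie in $[A_i]$ together with at most one component, so $\mu''$ is a match. Its path follows that of $\mu$ up to layer $i$, and that of $\mu'$ afterwards. Splicing in this way at each layer turns any route into the path of a match. ∎

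### A.3 Proof for Lemma 3

Assume that $G$ has a route, since otherwise the claim is trivial.

**Interpolation.** For $\lambda\in(0,1]$, put $c_u=\lambda$ and $c_v=1$ for $v\ne u$. Let $x^\lambda$ minimize $\sum_vc_vx_v^2$ under the constraints of (1). Its coordinates lie in $[0,1]$. By uniqueness and compactness, it is continuous in $\lambda$.

Extending $x(G-u)$ by $x_u=1$ gives a feasible point. So the restriction of $x^\lambda$ to $G-u$, which is feasible for $G-u$, has squared norm at most $\|x(G-u)\|_2^2+\lambda$. It therefore tends to $x(G-u)$ as $\lambda\to0$. It suffices to show that
$$Y(\lambda)=\bigl((x^\lambda_v)^3\bigr)_{v\ne u}$$
is $\frac32$-Lipschitz in $\ell_1$.

**The network.** By the Karush–Kuhn–Tucker conditions, $c_vx_v^\lambda=\sum_{P\ni v}w_P$ for some weights $w_P\ge0$. Their support $\mathcal P$ consists of routes of $x^\lambda$-length exactly $1$. These are shortest routes.

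Build a network $N_{\mathcal P}$ as follows. Each vertex $v$ on a route of $\mathcal P$ becomes a resistor of conductance $c_v$ between nodes $v^-$ and $v^+$. Identify $v^+$ with $v'^-$ whenever $v'$ immediately follows $v$ on a route of $\mathcal P$. Merge the nodes $v^-$ of layer $1$ into a terminal $s$, and the nodes $v^+$ of layer $k$ into a terminal $t$. The network is connected.

Let $\varphi(v^-)$ be the least $x^\lambda$-length of a path from layer $1$ to $v$, not counting $v$. Let $\varphi(v^+)=\varphi(v^-)+x^\lambda_v$. Prefixes of shortest routes are shortest paths, so $\varphi$ respects the identifications, with $\varphi(s)=0$ and $\varphi(t)=1$.

The currents $c_vx_v^\lambda$ are a sum of $s$–$t$ path flows, so they are conserved at every other node. Hence $\varphi$ is the unique harmonic function on $N_{\mathcal P}$ with these boundary values. Its drops are the values $x_v^\lambda$, and $x^\lambda$ vanishes outside the network.

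**One fixed network.** Now fix $\mathcal P$ and let $\lambda$ vary. Let $\varphi$ be the harmonic function on $N_{\mathcal P}$. It takes values in $[0,1]$ and is smooth in $\lambda$. Let $\dot\varphi$ be its derivative. Let $Y^{\mathcal P}(\lambda)$ list the cubed absolute drops for $v\ne u$, with zeros outside the network.

Write $(\mathcal Lg)(a)=\sum_{ab}c_{ab}(g(a)-g(b))$, where the sum is over the resistors at $a$. Put $h=\varphi(1-\varphi)\in[0,\frac14]$. At each nonterminal node $a$ we have $(\mathcal L\varphi)(a)=0$, and so
$$(\mathcal Lh)(a)=\sum_{ab}c_{ab}(\varphi(a)-\varphi(b))^2 .$$
Differentiating $\mathcal L\varphi=0$ shows that, among nonterminal nodes, $\mathcal L\dot\varphi$ vanishes except at the two ends of $u$. There its absolute value is at most $1$. Also,
$$(\mathcal L|\dot\varphi|)(a)\le\operatorname{sign}(\dot\varphi(a))\,(\mathcal L\dot\varphi)(a)\le|(\mathcal L\dot\varphi)(a)|.$$
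Both $h$ and $\dot\varphi$ vanish at the terminals, and $\mathcal L$ is symmetric. Summing over all resistors, we obtain
$$\sum_{ab}c_{ab}(\varphi(a)-\varphi(b))^2\bigl(|\dot\varphi(a)|+|\dot\varphi(b)|\bigr)=\langle|\dot\varphi|,\mathcal Lh\rangle=\langle\mathcal L|\dot\varphi|,h\rangle\le\tfrac12 .$$
The derivative of $|\varphi(a)-\varphi(b)|^3$ has absolute value at most $3(\varphi(a)-\varphi(b))^2(|\dot\varphi(a)|+|\dot\varphi(b)|)$. All resistors except $u$ have conductance $1$. So $Y^{\mathcal P}$ is $\frac32$-Lipschitz.

**Conclusion.** At each $\lambda$, the continuous function $Y$ agrees with one of the finitely many functions $Y^{\mathcal P}$. Near any $\lambda_0$, it can only agree with those that equal $Y$ at $\lambda_0$. Thus $\|Y(\lambda)-Y(\lambda_0)\|_1\le\frac32|\lambda-\lambda_0|$ for $\lambda$ near $\lambda_0$. Since this holds at every point of the interval, $Y$ is $\frac32$-Lipschitz. ∎

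### A.4 Proof for Lemma 4

**The databases.** Let $A_1,A_2,A_3$ be the triad. For a triangle $\tau=(\tau_1,\tau_2,\tau_3)$ of $T_q$, let $e_j(\tau)$ be its edge that omits $\tau_j$. Assign to each variable $x$ the fresh constant
$$\nu_\tau(x)=\bigl(x,\ (\tau_j)_{j:\,x\notin[A_j]}\bigr).$$
Let $\mathcal U$ consist of all facts $\nu_\tau(B)$, so $|\mathcal U|\le|Q|q^3$. *Erasing* the second components gives a homomorphism $\mathcal U\to Q$.

The fact $\nu_\tau(B)$ determines $B$. It also determines $\tau_j$, unless $[B]\subseteq[A_j]$. By minimality, that inclusion means $[B]=[A_j]$. This holds for at most one $j$, because the closures in a triad are distinct. We may therefore *charge* $\nu_\tau(B)$ to $e_j(\tau)$ if $[B]=[A_j]$, and to $e_1(\tau)$ if there is no such $j$.

The facts $\nu_\tau(A_j)$ correspond bijectively to the edges $e_j(\tau)$. Let $D(E)$ be $\mathcal U$ without the facts that correspond in this way to edges outside $E$.

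**$\mathcal U$ satisfies the FDs.** Let $\nu_\tau(B)$ and $\nu_{\tau'}(B')$ agree on $X$, where $X\to Y$ is an FD on their common relation. Then $B$ and $B'$ agree on $X$, and by normal form also on $Y$. Suppose that a variable in a $Y$-position lies outside $[A_j]$. Since $[A_j]$ is closed, so does some variable in an $X$-position, and hence $\tau_j=\tau'_j$. The two facts thus agree on $Y$.

**If $E$ is triangle-free, then $D(E)$ is consistent.** A match of another query in $\mathcal U$ would give a homomorphism from that query into $Q$, which normal form excludes.

Suppose that $\mu$ is a match of $Q$ in $D(E)$. Erasing turns $\mu$ into an automorphism of $Q$. After composing with its inverse, we may assume that this automorphism is the identity. Then each atom $B$ has a triangle $\tau^B$ with $\mu(B)=\nu_{\tau^B}(B)$. By (F) applied in $\mathcal U$, we have $\mu=\nu_{\tau^B}$ on $[B]$.

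So adjacent variables of $\Gamma_Q-[A_j]$ carry the same $j$-th coordinate under $\mu$. By the definition of a triad, $\tau_j^{A_i}$ has the same value $\tau_j$ for both $i\ne j$. All three edges $e_i(\tau)=e_i(\tau^{A_i})$ lie in $E$, which is a contradiction.

**The cover.** Let $y_e(E)$ be the expected number of facts of $D(E)\setminus\mathcal C(D(E))$ that are charged to $e$. We have just shown condition 2 of Definition 3. If $\tau$ is a triangle of $E$, then $\nu_\tau$ is a match in $D(E)$. One of its facts is always deleted, and each of them is charged to an edge of $\tau$. This gives condition 1.

Adding an edge adds one fact. This changes the vector of deletion probabilities by at most $L+1$ in $\ell_1$, which gives condition 3. ∎

### A.5 Proof for Proposition 3

A stable cover restricts to smaller tripartite graphs. It therefore suffices to find, for every large integer $\ell$, some $q=2^{O(\ell^6)}$ for which $K\ge e^{\Omega(\ell)}$. Comparing a triangle with two of its edges shows that $K\ge1$.

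#### A.5.1 The gadget

**Lemma 5.** *Let $N=2^{4\ell}$. There are sets $U_1,U_2,U_3\subseteq2^{-2\ell}\mathbb Z^N$, each consisting of $8\ell N$ vectors of norm at most $\sqrt2$, labels $\sigma(a)\in\{0,1\}$ and $\beta(a)\in\{-1,0,1\}$ on their union, and a random tuple $(a_1,a_2,a_3,\psi)$ such that:*

- *(G1) $a_j$ is uniform in $U_j$, $a_1+a_2+a_3=0$, and $\|\psi\|_2\le6\ell$.*
- *(G2) $\mathbb E[\psi\mid a_j]=\beta(a_j)a_j$ for each $j$.*
- *(G3) $\mathbb E\sum_j\sigma(a_j)\langle a_j,\psi\rangle=1$.*
- *(G4) If $\beta(a)\ne0$ and $\sigma(a)\ne\sigma(b)$, then $|\langle a,b\rangle|\le2\cdot2^{-\ell/2}$.*

*Proof.* Write $\mathbb R^N=(\mathbb R^2)^{\otimes4\ell}$. Let $O_0$ consist of the standard basis vectors and their negatives. Obtain $O_t$ from $O_{t-1}$ by applying $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to factor $t\bmod4\ell$. This matrix is an involution, so the *layers* $O_t$ are indexed by $t\in\mathbb Z_{8\ell}$.

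Let $S_t$ be the set of factors transformed an odd number of times. These $8\ell$ sets are distinct, and $|S_t|\equiv t\pmod2$. A vector of $O_t$ has entries $\pm2^{-|S_t|/2}$ on a subcube with free coordinates $S_t$, and is zero elsewhere. In particular, the layers are disjoint. Computing inner products factor by factor gives two facts:

- Vectors in layers at cyclic distance $d$ have inner product at most $2^{-d/2}$ in absolute value.
- For $p\in O_t$, each adjacent layer has exactly two vectors with inner product $1/\sqrt2$ with $p$. We call them the *partners* of $p$. Their sum is $\sqrt2\,p$.

Let $U_1=U_2=\bigcup_{t\text{ even}}O_t$ and $U_3=\bigcup_{t\text{ odd}}\sqrt2\,O_t$. These sets have the stated sizes, norms, and entries.

The labels depend only on the layer. Put $\sigma=1$ on $[0,4\ell)$ and $\sigma=0$ elsewhere. Put $\beta=1$ on $[\ell,3\ell)$, $\beta=-1$ on $[5\ell,7\ell)$, and $\beta=0$ elsewhere. The two layers in (G4) are then at cyclic distance more than $\ell$, which proves (G4).

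Define $w(t,t+1)=-w(t+1,t)=-2\sqrt2\sum_{i=0}^t\beta(i)$. This is well defined on the cycle because $\beta$ sums to zero. We have $|w|\le6\ell$ and
$$w(t-1,t)+w(t+1,t)=2\sqrt2\,\beta(t).$$
Choose uniformly an odd $t$, an adjacent $t'$, a vector $p\in O_t$, and an ordering $(a_1,a_2)$ of its partners in $O_{t'}$. Put $a_3=-\sqrt2\,p$ and $\psi=w(t,t')\,p$. The partner relation is symmetric and regular, so (G1) holds.

Given $a_3$, the mean of $w(t,t')$ is $-\sqrt2\,\beta(t)$. So the mean of $\psi$ is $\beta(t)a_3$. Given $a_1$, the index $t$ is a uniform neighbor of $t'$, so the mean of $w(t,t')$ is $\sqrt2\,\beta(t')$. Given $t$ as well, the mean of $p$ is $a_1/\sqrt2$. So the mean of $\psi$ given $a_1$ is $\beta(t')a_1$. The same holds for $a_2$, which proves (G2).

By (G2), the left side of (G3) equals $\sum_j\mathbb E\,\sigma(a_j)\beta(a_j)\|a_j\|_2^2=\frac14(1+1+2)=1$. ∎

#### A.5.2 Encoding inequalities as triangles

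Put
$$m=2^{15}\ell^5,\qquad r=\sqrt\ell/32,\qquad\theta=4r .$$
Let $V$ be the disjoint union of the three *parts* $U_1^m,U_2^m,U_3^m$, so $|V|=2^{O(\ell^6)}$. A *triple* consists of one element from each part, with sum zero in $\mathbb R^{Nm}$.

**Lemma 6.** *For some $q=2^{O(\ell^6)}$, a $K$-stable triangle cover on $T_q$ yields a continuously differentiable map $\rho:\mathbb R^V\to[0,1]^V$ such that:*

- *(R1) $\sum_v|\partial\rho_v/\partial z_u|\le2K$ for all $u$ and $z$.*
- *(R2) If $z$ sums to at most $-4$ on every triple, then $\rho(z)=0$.*
- *(R3) If the values of $z$ on a triple lie in $[-\ell^2,\ell^2]$ and sum to at least $3$, then $\rho(z)$ sums to at least $1$ on that triple.*

*Proof.* An *item* is a pair $(v,j)$, where $v\in V$ and $j$ is an integer with $|j|\le3\ell^2$. Associate with it the integer vector $(2^{2\ell}v,j)$. Let $I$ be the number of items, and let $q$ be a prime in $(2I^3,4I^3]$.

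Consider the differences of two items in one part, and the sums of three items from different parts. There are fewer than $q$ of these vectors, and the nonzero ones remain nonzero modulo $q$. By a union bound, some linear form $\gamma$ modulo $q$ vanishes on none of the nonzero ones.

We use the usual Cayley graph encoding (see [13]). An item $(v,j)$ of part $i$ owns $q$ edges. They join each $s$ in the $i$-th copy of $\mathbb Z_q$ to $s+\gamma(v,j)$ in the cyclically next copy. Distinct items own disjoint sets of edges. A triangle on owned edges comes from three items whose vectors sum to zero. Conversely, three such items give $q$ edge-disjoint triangles.

For $z\in\mathbb Z^V$, let $E(z)$ contain the edges of all items $(v,j)$ with $j\le z_v$. Let $\rho^0_v(z)$ be the total weight that $y(E(z))$ puts on the edges of the items $(v,\cdot)$, divided by $q$ and capped at $1$. Then:

- Changing one coordinate of $z$ by $1$ changes at most $q$ edges. So it changes $\rho^0$ by at most $K$ in $\ell_1$.
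- If $z$ has a negative sum on every triple, then $E(z)$ is triangle-free and $\rho^0(z)=0$.
- Suppose that a triple has values $z_1,z_2,z_3$ of absolute value at most $\ell^2+1$ and with nonnegative sum. Then its items with indices $z_1$, $z_2$, and $-z_1-z_2$ are present. So $\rho^0(z)$ sums to at least $1$ on the triple.

For real $z$, round the coordinates independently. Round up with probability $3t^2-2t^3$, where $t$ is the fractional part, and down otherwise. Let $\rho(z)$ be the expected value of $\rho^0$. The derivative of $3t^2-2t^3$ lies in $[0,\frac32]$ and vanishes at $0$ and $1$. This gives continuous differentiability and (R1). Rounding moves each coordinate by at most $1$, which gives (R2) and (R3). ∎

#### A.5.3 The Gaussian argument

Let $\omega=(X_1,\dots,X_m,Y_1,\dots,Y_m)$ consist of independent standard Gaussian vectors in $\mathbb R^N$. For $v=(v_1,\dots,v_m)\in V$, define
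$$z_v(\omega)=\frac1{\sqrt m}\sum_i\langle v_i,\ \theta X_i+\sigma(v_i)Y_i\rangle-r,\qquad F_v(\omega)=\rho_v(z(\omega)).$$
In the expectations below, $v$ is uniform in $V$ and independent of $\omega$. Throughout, $\ell$ is large.

**Step 1: a typical variable is rarely charged.** Write $z_v=\alpha_v+g_v-r$, where $\alpha_v$ collects the $X$-terms. Then $\alpha$ sums to zero on every triple, and $g_v$ is a centered Gaussian of variance at most $2$.

By (R2), $\rho$ vanishes at the point with coordinates $\min(z_v,\alpha_v-2)$. By (R1), it follows that $\|\rho(z)\|_1\le2K\sum_v(g_v-r+2)_+$. Therefore
$$\mathbb E\,F_v(\omega)\le2Ke^{-(r-2)^2/4}\le Ke^{-r^2/5}.\tag{2}$$

**Step 2: a shift that $\rho$ barely detects.** Let $h_v$ be the shift of $\omega$ that adds $\theta\beta(v_i)v_i/\sqrt m$ to each $Y_i$, and adds $-\sigma(v_i)\beta(v_i)v_i/\sqrt m$ to each $X_i$. For every $u\in V$,
$$z_u(\omega+h_v)-z_u(\omega)=\frac\theta m\sum_i\beta(v_i)\bigl(\sigma(u_i)-\sigma(v_i)\bigr)\langle u_i,v_i\rangle .$$
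By (G4), this is at most $\eta=2\theta\,2^{-\ell/2}$ in absolute value. Moreover, $\|h_v\|_2^2\le2\theta^2+2\le b$, where $b=3\theta^2=3\ell/64$.

Let $J_v(\omega)=\sum_u|\partial\rho_v/\partial z_u|$, evaluated at $z(\omega)$. By (R1), $\mathbb E\,J_v(\omega)\le2K$. Also,
$$F_v(\omega+h_v)\le F_v(\omega)+\eta\int_0^1J_v(\omega+th_v)\,dt .\tag{3}$$
The event $\langle h_v,\omega\rangle>b$ has probability at most $e^{-b/2}$. For $t\in[0,1]$, a Gaussian change of variables gives
$$\mathbb E\bigl[\mathbf 1_{\langle h_v,\omega\rangle\le b}\,J_v(\omega+th_v)\bigr]=\mathbb E\bigl[\mathbf 1_{\langle h_v,\omega\rangle\le b+t\|h_v\|^2}\;e^{t\langle h_v,\omega\rangle-t^2\|h_v\|^2/2}\,J_v(\omega)\bigr]\le2Ke^{3b/2}.$$
Use $F_v\le1$ on the exceptional event and (3) outside it. Together with (2), this gives
$$\mathbb E\,F_v(\omega+h_v)\le Ke^{-r^2/5}+e^{-b/2}+2K\eta\,e^{3b/2}\le3Ke^{-r^2/5}.\tag{4}$$
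The last step uses $b=48r^2$ and $\eta\,e^{3b/2}\le e^{-\ell/4}$.

**Step 3: planting a violation.** Draw $m$ independent gadget tuples $(a_{1i},a_{2i},a_{3i},\psi_i)$. The elements $v^j=(a_{j1},\dots,a_{jm})$ form a triple. Let $\omega^*$ be $\omega$ with $\theta\psi_i/\sqrt m$ added to each $Y_i$.

Put $d_i=\sum_j\sigma(a_{ji})a_{ji}$. This vector is $0$ or $\pm a_{ji}$ for some $j$, so $\|d_i\|_2\le\sqrt2$. We have
$$\sum_jz_{v^j}(\omega^*)=\frac1{\sqrt m}\sum_i\langle d_i,Y_i\rangle+\frac\theta m\sum_i\langle d_i,\psi_i\rangle-3r .$$
By (G3), this sum has mean $\theta-3r=r$. Its variance is at most $2+72\theta^2\ell^2/m\le3$. Each $z_{v^j}(\omega^*)$ has second moment $O(\ell^3)$. By Chebyshev's inequality, (R3) applies to the triple with probability $1-o(1)$.

Let $v=v^j$ for a uniformly random $j$. Then $v$ is uniform in $V$, and
$$\mathbb E\,F_v(\omega^*)\ge\tfrac14 .\tag{5}$$

**Step 4: comparing the two shifts.** Condition on $v$, and write $\omega^*=\omega+h_v+\xi$, where $\xi$ is independent of $\omega$. The $X$-part of $\xi$ is deterministic, with squared norm at most $2$. Its $Y_i$-parts are $\theta(\psi_i-\beta(v_i)v_i)/\sqrt m$. They are independent, have mean zero by (G2), and have squared norm at most $\theta^2(8\ell)^2/m=\ell^3/m$.

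Let $\Lambda$ be the density of $\omega^*$ with respect to the law of $\omega+h_v$. Let $\xi'$ be an independent copy of $\xi$. We use the standard second-moment identity for Gaussian mixtures, and the bound $e^t\le1+t+t^2$ for $|t|\le1$. They give
$$\mathbb E\,\Lambda(\omega+h_v)^2=\mathbb E\,e^{\langle\xi,\xi'\rangle}\le e^2\Bigl(1+\frac{\ell^6}{m^2}\Bigr)^m\le e^{2+r^2/32}.$$
Now apply the Cauchy–Schwarz inequality, and use $F_v^2\le F_v$, (4), and (5):
$$\tfrac1{16}\le\bigl(\mathbb E\,F_v(\omega^*)\bigr)^2\le e^{2+r^2/32}\cdot3Ke^{-r^2/5}.$$
Thus $K\ge e^{r^2/7}=e^{\Omega(\ell)}$ for large $\ell$. ∎

### A.6 Proof for Theorem 2

The number of rounds is $T=O_k(\log n+\log W)$, and it does not depend on the data.

**Invariants.** Every inconsistent subset of $D$ always contains a member of some $E_j$. So the output is consistent, whichever sets are marked.

Because of clipping, a marked set has $d(S)>\Delta_{|S|}/4$. Hence nothing is marked or deleted when $D$ is consistent. Conversely, every nonempty $S$ with $|S|<j$ and $d(S)>\Delta_{|S|}/2$ is marked, and its count drops to zero. Sets of size $j$ have $d(S)\le1\le\Delta_j$. By induction, at the start of every round,
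$$d(S)\le\Delta_{|S|}\qquad\text{for }1\le|S|\le j.\tag{6}$$
For a given $S$, this bound uses only the clipping of the noise for $S$ itself. In the same way, each fact lies in at most $W^*$ members of each final family $E_j$.

**Utility.** Let $\tau$ be the least size of a set that meets all current members of $E_1\cup\dots\cup E_k$. Initially $\tau=\mathcal I_{\mathsf R}(D)$. Let $\tau_j$ be its value when stage $j$ begins.

In every round of that stage, (6) gives $|E_j|\le\tau_j\Delta$. Each marked set lies in more than $\Delta/(4W^*)$ members, so at most $2^{k+2}W^*\tau_j$ sets are marked. One stage thus multiplies $\tau$ by at most $1+2^{k+2}W^*T$. The last step deletes at most $k^2W^*\tau$ facts. Part 1 follows with
$$L=(k^2W^*+1)(1+2^{k+2}W^*T)^k .$$

**Privacy.** Let $D'=D\cup\{u\}$. Fix the clipped noise of all sets that contain $u$. Let the *transcript* be the list, by round, of the marked sets that avoid $u$.

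While the transcripts of the two runs agree, their families differ only in members that contain $u$. For $S\not\ni u$, the two counts then differ by $d'(S\cup\{u\})$, where $d'$ refers to the run on $D'$. Bound (6) holds for sets that contain $u$ under every transcript. So the squared Euclidean distance between the normalized counts is
$$\sum_{i=1}^{j-1}\ \sum_{|S|=i,\ u\notin S}\frac{d'(S\cup\{u\})^2}{\Delta_i^2}\le\sum_{i=1}^{j-1}\binom{j-1}i\frac{\Delta_1\Delta_{i+1}}{\Delta_i^2}\le\frac{2^k}W .$$

Put $\delta'=\delta/13$ and $s^{-2}=128\ln(2Tn^k/\delta')$. At most $Tn^k$ noise values are drawn for sets that avoid $u$. So with probability at least $1-\delta'$, none of them is clipped.

Without this clipping, Proposition 1 applies with $\kappa=2^kT/(2Ws^2)$. Since $T$ is logarithmic in $W$, some $W=(\log(n/\delta)/\varepsilon_0)^{O_k(1)}$ makes the transcripts $(\varepsilon_0,\delta')$-close. This choice also gives the stated bound on $L$. With clipping, the transcripts are $(\varepsilon_0,(2+e)\delta')$-close.

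Given any transcript, both outputs are determined and consistent. They differ only in $u$ and in facts that share a final member with $u$, hence in at most $k^2W^*+1\le L$ facts. They are connected, through their intersection, by a path of at most $L$ steps between consistent databases. So the probabilities that $\mathcal M$ assigns to any event are within a factor $e^{L\varepsilon}\le e$.

Combining the two bounds, and averaging over the fixed noise, shows that $\mathcal M\circ\mathcal C$ is $(\varepsilon_0+L\varepsilon,\ e(2+e)\delta')$-DP. Since $e(2+e)<13$, part 2 follows. ∎
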